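\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\sT}{\mathsf T}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact Finite-Size Corrections and Fluctuations of Learning Curves for Dot Product Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predicted learning curve is tested at a finite size and on a few training sets, so it matters how far one experiment can fall from it. For dot-product kernel ridge regression on the sphere with $m\propto d^r$ samples, the limiting curve is known and equals that of a Gaussian model. The best available bound on the discrepancy is of order $d^{-1/2}$. We find the true size and the limiting law of this discrepancy for every $r$. The test error averaged over isotropic labels differs from the Gaussian prediction by a normal variable of order $1/m$, with explicit mean and variance. At this order Gaussian equivalence fails for every $r\ge2$: both quantities contain the excess kurtosis of the $r$th Hermite polynomial, which is $12,90,636,\dots$ for $r=2,3,4,\dots$. For a fixed label function the error is normal at order $m^{-1/2}$. The underlying fact is that the Gram matrix of spherical harmonics, although Marchenko--Pastur to first order, fluctuates like a Wigner matrix. When the degree grows, in any dimension $d\geq 3$, its fluctuations diverge and come from pairs of samples.
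\end{abstract}

\section{Introduction}
Learning curves are used to forecast what more data will buy, and solvable models show what shapes such curves can take. One of the richest is kernel ridge regression with a dot-product kernel on the sphere in $\mathbb R^d$. Its test error is flat between consecutive integer powers of $d$ \cite{GMMM}. At the critical scales $m\propto d^r$ it was computed by Xiao, Hu, Misiakiewicz, Lu and Pennington \cite{X}; see also \cite{HL,M}. The answer is the one obtained by replacing the spherical harmonics with independent Gaussian features, as predicted in \cite{CBP}. This agreement is called Gaussian equivalence.

The experiments of \cite{X} raise a further question. They match the theory closely at $d=24$, where an error of order $d^{-1/2}$ would be plainly visible. The same paper plots the mean and standard deviation of the test error at the second peak as functions of $d$, and reduces the finite-size error by two empirical adjustments. It gives no formula for what is left. \emph{What is the exact finite-size error of the learning curve, and does Gaussian equivalence hold for it too?}

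The closest result is due to Misiakiewicz and Saeed \cite{MS}. They compare the test error with the finite-$d$ formula of \cite{CBP}, and at $m\propto d^r$ their relative error is $d^{-1/2}$ up to logarithms. Cheng and Montanari \cite{CM} obtain rates close to $m^{-1/2}$ for the bias and $m^{-1}$ for the variance, under a concentration hypothesis that excludes harmonics of degree $r\geq2$. Limit laws are known in the linear regime, for spectral statistics \cite{BS,GHPY} and for the risk of least squares \cite{LXW}. Lytova \cite{Ly} proves a spectral central limit theorem for tensor products of independent vectors. For spherical harmonics of higher degree, the spectral results we know of are of first order \cite{X,M,LY}.

\subsection{Contributions}
We prove the following for uniform data on the sphere.
\begin{enumerate}
\item Linear spectral statistics of the degree-$r$ Gram matrix have the Gaussian limit of a Wigner matrix with Hermite entries (Theorem~\ref{t:clt}). For $r\to\infty$ and any $d\ge3$, the log-determinant is still asymptotically normal, with a divergent variance that we compute (Theorem~\ref{t:grow}).
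\item The label-averaged test error is within $O(d^{-r})$ of the finite-$d$ Gaussian formula. We give its limit law at this scale, which is not that of the Gaussian model when $r\geq2$ (Theorem~\ref{t:avg}).
\item For a deterministic label function we give the limit law at scale $m^{-1/2}$ (Theorem~\ref{t:fixed}).
\item For one-layer convolutional kernels with $p$ patches, the non-Gaussian terms in Theorems~\ref{t:clt} and~\ref{t:avg} are divided by $p$ (Theorem~\ref{t:cnn}).
\end{enumerate}
Ridgeless regression is included. We assume throughout that the label function has bounded degree.

\section{Notation and Setup}
Let $X=(x_1,\dots,x_m)$ be independent uniform points on the unit sphere of $\mathbb R^d$. Let $Y_k(x)\in\mathbb R^{N_k}$ list an orthonormal basis of the degree-$k$ spherical harmonics, and put
\[
P_k(x,x')=Y_k(x)^\top Y_k(x')/N_k,\qquad \alpha_k=N_k/m .
\]
For a kernel $A$ we write $A(X)$ for the matrix $(A(x_i,x_j))_{i,j}$. Except in Theorem~\ref{t:grow}, $r\ge1$ is fixed, $d\to\infty$ and $\alpha_r\to\alpha\in(0,\infty)$.

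The kernel is $K=\sum_{k\ge1}h_kP_k$. The coefficients $h_k\ge0$ are summable and independent of $d$, and $h_k>0$ for $k\le k_0$, where $k_0>r$. The labels are $y_i=f(x_i)+\epsilon_i$, where $f=\sum_{k=1}^{k_0}f_k$, each $f_k$ is a harmonic of degree $k$, and the $\epsilon_i\sim\cN(0,\sigma^2)$ are independent. For a fixed ridge $\lambda\ge0$,
\[
\hat f(x)=K(x,X)(\lambda+K(X))^{-1}y,\qquad \Err=\|\hat f-f\|_{L^2}^2 .
\]

For $\xi>0$ let $\ell=\ell(\alpha,\xi)$ be the root in $(0,\min(1,1/\alpha))$ of
\begin{equation}\label{e:ell}
\ell=\xi(1-\ell)(1-\alpha\ell),\qquad\text{and put}\quad\Gamma=\alpha\ell^2<1 .
\end{equation}
With $Z$ standard normal, the excess kurtosis of the Hermite polynomial $\mathrm{He}_r$ is
\[
\kappa_r=\frac{\E\,\mathrm{He}_r(Z)^4}{r!^2}-3=\sum_{j=0}^r\binom rj^2\binom{2j}j-3 .
\]

By the \emph{Gaussian model} we mean the one in which the blocks $Y_k(x)$ are replaced by independent Gaussian vectors rescaled to length $\sqrt{N_k}$. We rescale because otherwise the trace of the Gram matrix fluctuates, and the two models differ for a trivial reason already at $r=1$.

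\section{Fluctuations of the Empirical Kernel}
Let $\mu_c$ be the Marchenko--Pastur law with ratio $c$ and mean one. By \cite[Theorem 1]{X}, the spectrum of $P_r(X)$ converges to $\mu_{1/\alpha}$. To state the next order, define the Chebyshev coefficients of a test function on the bulk of this law,
\[
\varphi_j=\frac1\pi\int_0^\pi\varphi\big(1+\alpha^{-1}+2\alpha^{-1/2}\cos\theta\big)\cos(j\theta)\,d\theta .
\]

\begin{theorem}\label{t:clt}
For every real $\varphi\in C_c^\infty(\mathbb R)$,
\[
\Tr\varphi(P_r(X))-m\int\varphi\,d\mu_{m/N_r}\ \Longrightarrow\
\cN\Big(-\varphi_2+\sum_{j\ge2}\varphi_{2j}+\kappa_r\varphi_4,\ \ \sum_{j\ge2}2j\varphi_j^2+2\kappa_r\varphi_2^2\Big).
\]
\end{theorem}

The case $r=1$ is known \cite{GHPY}. In terms of Chebyshev coefficients, the mean and variance are those of a Wigner matrix with zero diagonal and independent entries distributed as $\mathrm{He}_r(Z)/\sqrt{r!\,m}$ \cite{BY}. For a sample covariance matrix with independent features, kurtosis enters the variance through $\varphi_1^2$. Here it enters through $\varphi_2^2$, so changing the kurtosis of independent features cannot reproduce it.

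\begin{proof}[Sketch of Proof]
Apply the Hoeffding decomposition to the traces of powers of $P_r(X)$. At order $j$, only the sum over cycles through $j$ distinct samples survives. These sums are asymptotically independent Gaussians, and only the two-cycle sees the kurtosis. The expected determinant depends on the covariance of the features alone, so the mean can be read off from the variance. The full proof is in Appendices~\ref{a:bounds}--\ref{a:main}.
\end{proof}

Since $\kappa_r\to\infty$, the fluctuations should diverge when the degree grows. The next theorem shows that they do, with no condition relating $d$ to $r$.

\begin{theorem}\label{t:grow}
Let $r\to\infty$, let $d=d(r)\ge3$ be arbitrary, and let $N_r/m\to\alpha\in(0,\infty)$. Fix $\lambda>0$ and put $\ell=\ell(\alpha,1/(\alpha\lambda))$. Then $\log\det(\lambda+P_r(X))$, centered and standardized, converges in law to $\cN(0,1)$. Its variance is
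\[
(1+o(1))\,\frac{m^2}2\,\E\log^2\!\big(1-\alpha^2\ell^2P_r(x_1,x_2)^2\big)\ \asymp\ N_r^2\,\E P_r^4\ \longrightarrow\ \infty .
\]
\end{theorem}

For $d=3$ one has $N_r^2\E P_r^4\sim6\pi^{-2}\log r$ and $N_r^2\E P_r^6=O(1)$ \cite{MW}, so the variance is asymptotic to $3\pi^{-2}\Gamma^2\log r$. For fixed $d\ge4$ it has order $r^{d-3}$, by the moment asymptotics in \cite{MR}.

\section{Generalization Error to Second Order}
We center at the finite-$d$ prediction of \cite{CBP,CM,MS}. Fix numbers $F_1,\dots,F_{k_0}\geq0$, and set $F_k=0$ for $k>k_0$. For large $d$ there is a unique $g>0$ such that
\begin{equation}\label{e:g}
\lambda g+\sum_k\alpha_k\ell_k=1,\qquad \ell_k=\frac{gh_k}{\alpha_k+gh_k}.
\end{equation}
Put
\[
\Gamma_d=\sum_k\alpha_k\ell_k^2,\qquad
\cR=\frac{\sum_kF_k^2(1-\ell_k)^2+\sigma^2\Gamma_d}{1-\Gamma_d}.
\]
Define the effective ridge, the effective noise and the parameter $\xi$ of \cite{X} by
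\[
\gamma=\lambda+\sum_{k>r}h_k,\qquad \nu=\sigma^2+\sum_{k>r}F_k^2,\qquad \xi=\frac{h_r}{\alpha\gamma},
\]
and take $\ell,\Gamma$ from \eqref{e:ell}. Then $\ell_r\to\ell$, $\Gamma_d\to\Gamma$, and $\cR$ tends to the learning curve of \cite{X}. Finally, let
\[
b=\frac{\ell(1-\ell)(1-\alpha\ell)}{(1-\Gamma)^2}\Big(\frac{F_r^2}{\alpha\xi}-\nu\Big),\qquad
c_j=\frac{\nu\ell+(1+\Gamma)b}{1-\Gamma}+jb .
\]

Our main result concerns isotropic labels, meaning that $f$ is independent of the data and $\E f(x)f(x')=\sum_kF_k^2P_k(x,x')$. Let $\overline{\Err}(X)=\E_{f,\epsilon}\Err$.

\begin{theorem}\label{t:avg}
We have $m(\overline{\Err}(X)-\cR)\Longrightarrow\cN(\mathrm M,\mathrm S^2)$, where
\[
\mathrm M=-c_2\Gamma+\sum_{j\ge2}c_{2j}\Gamma^j+\kappa_rc_4\Gamma^2,\qquad
\mathrm S^2=\sum_{j\ge2}2jc_j^2\Gamma^j+2\kappa_rc_2^2\Gamma^2 .
\]
In the Gaussian model the same holds with $\kappa_r$ replaced by $0$.
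\end{theorem}

Now let $f$ be deterministic, depending on $d$ in any way subject to $\|f_k\|_{L^2}=F_k$. Define the following functions of one sample $(x,\epsilon)$:
\[
u=(1-\ell)f_r+\sum_{k>r}f_k+\epsilon,\qquad
v_n=\big(\Gamma+n(\Gamma-\ell)\big)u-2\ell(1-\ell)f_r .
\]

\begin{theorem}\label{t:fixed}
Suppose that the bounded sequence
\[
\frac1{(1-\Gamma)^2}\Big\{\Var(uv_0)+\sum_{n\ge1}\Gamma^n\big(\E u^2\,\E v_n^2+(\E uv_n)^2\big)\Big\}
\]
converges to $\mathrm S_f^2$. Then $\sqrt m\,(\Err-\cR)\Longrightarrow\cN(0,\mathrm S_f^2)$.
\end{theorem}

\subsection{Interpretations}
\paragraph{The size of the correction.} The formula $\cR$ differs from the limiting curve, evaluated at $\alpha=N_r/m$, by a deterministic $O(1/d)$. For instance, $\ell_k\to1$ for $k<r$, so the lower degrees use up about $\sum_{k<r}N_k$ samples in \eqref{e:g}. This is the shift of the peak observed in \cite{X}. Theorem~\ref{t:avg} says that $\cR$ captures all corrections of orders $d^{-1},\dots,d^{-(r-1)}$.

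\paragraph{The failure of Gaussian equivalence.} If $c_2=c_4=0$, then $b=\nu=F_r=0$. So whenever $F_r^2+\nu>0$ we have $\mathrm S>0$, and the order $1/m$ is exact. If also $r\geq2$, the limit law differs from that of the Gaussian model.

\paragraph{The role of the labels.} Two label functions with the same $F_k$ have the same learning curve. Their error bars can differ, because $\Var(uv_0)$ involves fourth moments of $f$.

\subsection{Proof Sketch}
Both test errors are derivatives, in the kernel coefficients and the ridge, of
\[
\log\det(\lambda+K(X))\qquad\text{and}\qquad y^\top(\lambda+K(X))^{-1}y/m .
\]
Earlier proofs control $Y_r(x)^\top BY_r(x)/N_r$ for an arbitrary bounded matrix $B$, and this quantity can fluctuate by $d^{-1/2}$. We need it only when $B$ is a resolvent built from the other samples. We therefore freeze $x$ and use the randomness of $B$. The variance is then $O(1/m)$, and by symmetry the mean does not depend on $x$. This gives bounds of the optimal order for complex parameters. The cycle expansion identifies the limit for a large ridge, and analytic continuation carries it to the given kernel and ridge.

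\section{Convolutional Kernels}
In the one-hidden-layer model of \cite{X}, an input $x=(x^{(1)},\dots,x^{(p)})$ consists of $p$ independent uniform patches on the sphere of $\mathbb R^d$. The block $Y_k(x)$ lists the degree-$k$ harmonics of all patches. Thus $N_k$ is multiplied by $p$, $P_k$ becomes the average of the $p$ patch kernels, and $f_k$ is a linear function of $Y_k$.

\begin{theorem}\label{t:cnn}
For fixed $p$, Theorems~\ref{t:clt}, \ref{t:avg} and~\ref{t:fixed} hold in this model with $\kappa_r$ replaced by $\kappa_r/p$.
\end{theorem}

At a given $\alpha$, the number of patches does not affect the limiting curve, but it can be recovered from the fluctuations of the spectrum when $r\ge2$.

\section{Examples}
We evaluate the formulas in three cases. No simulations are involved.

\paragraph{The second moment.} The statistic $\Tr P_r(X)^2$ has mean $m+m(m-1)/N_r$ and variance $2m(m-1)\Var(P_r^2)$. After centering by the Marchenko--Pastur value these tend to $-1/\alpha$ and $(4+2\kappa_r)/\alpha^2$. This agrees with the formula in Theorem~\ref{t:clt}, since $\varphi_2=1/\alpha$ for $\varphi(t)=t^2$.

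\paragraph{A large spectral gap, after the peak.} Let $\alpha<1$ and send $\xi\to\infty$. Then $c_j\to\nu/(1-\alpha)$, and
\[
\mathrm M\to\frac{\nu\alpha}{1-\alpha}\Big(\frac{2\alpha-1}{1-\alpha}+\kappa_r\alpha\Big),\qquad
\mathrm S^2\to\frac{2\nu^2\alpha^2}{(1-\alpha)^2}\Big(\frac{2-\alpha}{(1-\alpha)^2}+\kappa_r\Big).
\]
At $m=2N_r$, the Gaussian model underestimates the variance by the factors $3$, $16$ and $107$ for $r=2,3,4$.

\paragraph{One harmonic, before the peak.} Let $f=\sqrt{N_r}P_r(x_0,\cdot)$ for a fixed $x_0$, let $\sigma=0$ and $\alpha>1$, and send $\xi\to\infty$. Then $\ell\to1/\alpha$ and $\mathrm S_f^2\to\alpha^{-2}(1-\alpha^{-1})(2+\kappa_r(1-\alpha^{-1}))$. With $\kappa_r=0$ this is the limit of $m$ times the variance of $\mathrm{Beta}((N_r-m)/2,m/2)$, the exact law of the error of minimum-norm interpolation with isotropic Gaussian features.

\section{Conclusion}
For dot-product kernels at $m\propto d^r$, the Gaussian formula for the averaged test error is accurate to order $1/m$. The first departure from Gaussian equivalence occurs at that order and is governed by the single number $\kappa_r$. The results have some limitations. They are limits in distribution, and we do not prove convergence of the moments of the test error. They treat a fixed $\xi$, and so do not cover peaks whose height grows with $d$. The proofs also rely on a transitive symmetry of the inputs. Without it, a single sample can contribute a first-order Hoeffding term, and we expect larger fluctuations.

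\appendix
\section{Guide to the Appendix}
Appendix~\ref{a:bounds} proves bounds of the optimal order, and Appendix~\ref{a:exp} identifies the second-order terms. Appendix~\ref{a:main} deduces Theorems~\ref{t:clt} and~\ref{t:avg}--\ref{t:cnn}. Appendix~\ref{a:grow} proves Theorem~\ref{t:grow}.

Several devices are borrowed. Cycle expansions go back to \cite{ALR} and are linked to spectral statistics in \cite{BM}. Proving tightness and then identifying Taylor coefficients is the scheme of \cite{BCG}. Resolvent bounds that are polynomial in $1/|\Im z|$ are used as in \cite{HT}.

Put $H=\sqrt{N_r}P_r$ and $H_{ij}=H(x_i,x_j)$. Appendices~\ref{a:bounds}--\ref{a:main} use only that the features are centered and orthonormal and have the following properties.
\begin{enumerate}
\item[(P1)] \textbf{Symmetry.} A group of measure-preserving maps acts transitively on the inputs, and acts on each block $Y_k$ by orthogonal matrices. In particular $P_k(x,x)=1$.
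\item[(P2)] \textbf{Hypercontractivity.} $N_k$ is nondecreasing, $N_k\asymp d^k$ for fixed $k$, and $\|v^\top Y_k\|_{L^q}\le C_{k,q}|v|$.
\item[(P3)] \textbf{Non-critical blocks.} $\sup_{k>r}\E\|P_k(X)-I\|\to0$, and $\|Y_{<r}(X)^\top Y_{<r}(X)/m-I\|\to0$ in probability. Here $Y_{<r}(X)$ is the feature matrix of the degrees below $r$.
\item[(P4)] \textbf{Decorrelation.} $\E H_{12}^4\to3+\kappa$. For each $n$, $\E_{x_3}[H_{13}^nH_{23}^n]-(\E H_{12}^n)^2\to0$ in probability.
\end{enumerate}
On the sphere, (P1) is clear and (P2) is in \cite{Be}. The first part of (P3) is \cite[Proposition 3]{GMMM} for $k\le2r$, and follows from $\E\|P_k(X)-I\|_F^2\le m^2/N_k$ for $k>2r$. The second part is the matrix Chernoff inequality, as $|Y_{<r}(x)|^2=O(m/d)$.

For (P4), $H_{13}$ is a polynomial in $\sqrt d\,x_1^\top x_3$ whose coefficients tend to those of $\mathrm{He}_r/\sqrt{r!}$. When $x_1^\top x_2\to0$, the moments of $\sqrt d(x_1^\top x_3,x_2^\top x_3)$ tend to those of two independent normals. So (P4) holds with $\kappa=\kappa_r$.

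In the convolutional model, $H$ is a normalized sum of $p$ independent spherical copies and $P_k(X)$ is an average of $p$ copies. The four properties follow, with $\kappa=\kappa_r/p$. In the Gaussian model each block is a first-degree harmonic on its own sphere. The properties hold with $\kappa=0$, using the usual singular value bounds for (P3). One proof therefore covers all three models.

\section{Bounds of the Optimal Order}\label{a:bounds}
\subsection{Setup}
Let $\lambda$ and $a=(a_k)$ be complex, and put $A=\sum_k\alpha_ka_kP_k$. The integral operator with kernel $mA$ has eigenvalue $a_k$ in degree $k$. A \emph{label} is a function $f(x)+c\epsilon$ with $f=\sum_{k=1}^{k_0}f_k$ and complex coefficients. Labels are centered, and by (P2) all their $L^q$ norms, $2\leq q<\infty$, are comparable. Fix a label $y=f+\epsilon$. We also write $y$ for the vector of its values on the sample.

Call these data \emph{$\eta$-admissible} if for some $\omega$ with $|\omega|=1$,
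\[
\Re(\omega\lambda)\ge\eta,\qquad\Re(\omega a_k)\ge\eta|a_k|,\qquad
|\lambda|+\sup_k|a_k|+\sum_k\alpha_k|a_k|+\|y\|_{L^2}\le\eta^{-1}.
\]
With $G=(\lambda+A(X))^{-1}$, define
\begin{align*}
\cL&=\log\det(\lambda+A(X)),&\cL_0&=m\Big(\lambda g-\log g-1+\sum_k\alpha_k\log(1+a_kg)\Big),\\
\cQ&=y^\top Gy/m,&\cQ_0&=g\,\E[yu],
\end{align*}
where $g$ is the solution with $\Re(g/\omega)>0$, given by Lemma~\ref{l:fix} below, of the first equation in
\begin{equation}\label{e:fix}
\frac1g=\lambda+\sum_k\frac{\alpha_ka_k}{1+a_kg},\qquad
\ell_k=\frac{a_kg}{1+a_kg},\qquad u=\epsilon+\sum_k(1-\ell_k)f_k .
\end{equation}
For $a_k=h_k/\alpha_k$ this is \eqref{e:g}. The equation for $g$ says that $\cL_0$ is stationary in $g$.

Multiplying $(\lambda,a)$ by a constant divides $g,\cQ,\cQ_0$ by that constant and leaves $\ell_k$ and $\cL-\cL_0$ unchanged. So we may take $\omega=1$ and use principal logarithms of eigenvalues. The real part of a matrix means its Hermitian part. In this appendix, $\lesssim$ and $O(\cdot)$ hide factors $C\eta^{-C}$.

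\begin{lemma}\label{l:fix}
For $\tau\in[0,1]$, the map $\Psi_\tau(g)=(\lambda+\sum_k\alpha_ka_k/(1+\tau a_kg))^{-1}$ has a unique fixed point $g_\tau$ in the right half-plane. It is analytic in the parameters. On $\mathcal K=\{|g|\le\eta^{-1},\ \Re g\ge\eta^5/4\}$ we have $|g-g_\tau|\lesssim|g-\Psi_\tau(g)|$. Moreover $|\sum_k\alpha_k\ell_k^2|\le1-\eta^6/4$.
\end{lemma}
\begin{proof}
If $\Re g>0$, each summand has nonnegative real part and $|1+\tau a_kg|\ge\eta$. So $\Psi_\tau$ takes values in $\mathcal K$. The Schwarz--Pick lemma, applied to $\Psi_\tau-\eta^5/4$, gives
\[
|\Psi_\tau'(g)|\Re g\le(1-\eta^6/4)\Re\Psi_\tau(g).
\]
Thus $\Psi_\tau$ is a strict contraction in the hyperbolic metric. On $\mathcal K$ this metric is comparable to the Euclidean one up to powers of $\eta$. Finally, $\Psi_1'(g_1)=\sum_k\alpha_k\ell_k^2$.
\end{proof}

\subsection{The Main Estimate}
\begin{lemma}\label{l:bound}
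For $\eta$-admissible data, $\|\cL-\cL_0\|_{L^2}+\sqrt m\,\|\cQ-\cQ_0\|_{L^2}\lesssim1$.
\end{lemma}
\begin{proof}
Drop the blocks with $a_k=0$. Put $\phi=(\sqrt{|a_k|/m}\,Y_k)_k$, $\phi_i=\phi(x_i)$ and $E=\diag(a_k/|a_k|)$. Then $A(x,x')=\phi(x)^\top E\phi(x')$ and $|\phi|^2\le\eta^{-1}$. For every vector $v$,
\begin{equation}\label{e:four}
\E|v^\top\phi|^4\lesssim|v|^4/m^2 .
\end{equation}
Indeed, (P2) handles the blocks $k<2r$. The sum of the other blocks is bounded by $|v||\phi|$ and has second moment at most $|v|^2/(\eta N_{2r})$, and $N_{2r}\asymp m^2$.

\paragraph{Quadratic forms.} For $n\le m$ let $R_n=(E^{-1}+\lambda^{-1}\sum_{i\le n}\phi_i\phi_i^\top)^{-1}$. Then $\|R_n\|\le\eta^{-1}$ and $\Re R_n\succeq0$. A superscript $(i)$ means that sample $i$ is left out, and $q^{(i)}=\phi_i^\top R^{(i)}\phi_i$. We have
\begin{equation}\label{e:sm}
R-R^{(i)}=-\frac{R^{(i)}\phi_i\phi_i^\top R^{(i)}}{\lambda+q^{(i)}},\qquad\Re(\lambda+q^{(i)})\ge\eta .
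\end{equation}
The Efron--Stein inequality and \eqref{e:four} give $\Var(v^\top R_nv')\lesssim|v|^2|v'|^2/m$ for fixed $v,v'$.

Let $D$ be scalar on each block, with $\|D\|\lesssim1$, and let $x$ be a fresh input. By (P1), the mean of $\phi(x)^\top R_nD\phi(x)$ given $x$ does not depend on $x$. Hence, over all the randomness,
\begin{equation}\label{e:key}
\Var\big(\phi(x)^\top R_nD\phi(x)\big)\lesssim1/m .
\end{equation}

\paragraph{The fixed point.} For $n<m$ put $q_n=\phi(x)^\top R_n\phi(x)$, $\bar g=1/(\lambda+\E q_n)\in\mathcal K$ and $\tau=(n+1)/m$. By \eqref{e:sm},
\begin{equation}\label{e:id}
I=E^{-1}R_{n+1}+\sum_{i\le n+1}\frac{\phi_i\phi_i^\top R_{n+1}^{(i)}}{\lambda+q^{(i)}} .
\end{equation}
Multiply by $D=\diag(a_k/(1+\tau a_k\bar g))$ and apply $m^{-1}\E\Tr$. Replacing $R_{n+1}$ by $R_n$ in the first term costs $O(1/m)$, since the difference has rank one. In the sum, numerator and denominator both have variance $O(1/m)$ by \eqref{e:key}. As $\E\phi\phi^\top=\diag(|a_k|)/m$,
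\[
\frac{\Tr D}m=\frac1m\E\Tr\Big[D\big(E^{-1}+\tau\bar g\diag(|a_k|)\big)R_n\Big]+O(1/m)=\E q_n+O(1/m).
\]
So $\bar g=\Psi_\tau(\bar g)+O(1/m)$, and Lemma~\ref{l:fix} gives $\bar g=g_\tau+O(1/m)$. The same lemma shows that $g_\tau$ is Lipschitz in $\tau$.

\paragraph{The determinant.} By the Schur complement formula, $\cL-\cL^{(i)}=\log(\lambda+q^{(i)})$. This is within $O(m^{-1/2})$ of a constant in $L^2$, so Efron--Stein gives $\Var\cL\lesssim1$. Also
\[
\E\cL=\sum_{n<m}\E\log(\lambda+q_n)=-m\int_0^1\log g_\tau\,d\tau+O(1).
\]
The main term equals $\cL_0$, because $\tau(\lambda g_\tau-\log g_\tau-1)+\sum_k\alpha_k\log(1+\tau a_kg_\tau)$ has derivative $-\log g_\tau$.

\paragraph{The labels.} Let $\hat f=A(\cdot,X)Gy=\theta^\top\phi$. Then $\eta|\theta|^2\le\Re\langle Gy,(\lambda+A(X))Gy\rangle\le|y|^2/\eta$. By \eqref{e:four}, the residual $e_i=y_i-\hat f^{(i)}(x_i)$ satisfies $\E|e_i|^4\lesssim1$. Schur complements give
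\[
(Gy)_i=\frac{e_i}{\lambda+q^{(i)}},\quad
y^\top Gy-(y^\top Gy)^{(i)}=e_i(Gy)_i,\quad
\hat f-\hat f^{(i)}=(Gy)_i\,\phi^\top R^{(i)}\phi_i .
\]
The second identity and Efron--Stein give $\Var\cQ\lesssim1/m$.

Let $\bar f$ be the mean of $\hat f$ over the sample. For a label $v$ of norm $O(1)$, the first and third identities, with \eqref{e:four} and \eqref{e:key}, give
\[
\E[v^\top Gy]/m=g\,\E[v(y-\bar f)]+O(m^{-1/2}).
\]
For $v=f_k$, the left side times $a_k$ equals $\E[f_k\bar f]$. Hence $\E[f_k\bar f]=\ell_k\E f_k^2+O(m^{-1/2})$. Taking $v=y$ now gives $\E\cQ=\cQ_0+O(m^{-1/2})$.
\end{proof}

\subsection{Two Consequences}
\paragraph{Smooth test functions.} Take $A=P_r$ and $\lambda=-z$, with $z$ bounded and not real. These data are admissible with $\eta=c|\Im z|^C$. We have $\partial_\lambda\cL=\Tr(P_r(X)-z)^{-1}$ and $\partial_\lambda\cL_0=mg$, and by \eqref{e:fix}, $g$ is the Stieltjes transform of $\mu_{m/N_r}$.

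For $\varphi\in C_c^\infty$ and any $n$, the Helffer--Sj\"ostrand formula provides a compactly supported $\psi$ with
\begin{equation}\label{e:hs}
\varphi(t)=\int_{\mathbb C}\frac{\psi(z)}{t-z}\,d^2z,\qquad|\psi(z)|\le C|\Im z|^n .
\end{equation}
So Lemma~\ref{l:bound} and Cauchy's estimate show that the statistic in Theorem~\ref{t:clt} is bounded in $L^1$.

Apply this to $\varphi(t)=t\chi(t)$, where $0\le\chi\le1$ is a cutoff equal to one near the support of $\mu_{1/\alpha}$. Since $\Tr P_r(X)=m$, we get $\E\Tr[P_r(X)(1-\chi(P_r(X)))]\le C$. Therefore
\begin{equation}\label{e:norm}
\E\|P_r(X)\|\le C .
\end{equation}

\paragraph{Crossing the real axis.} If $\Delta$ is analytic on $|z|\le\rho$ and $|z_0|<\rho$, then
\begin{equation}\label{e:circle}
\Delta(z_0)=\frac1{2\pi i}\oint_{|z|=\rho}\Big(\frac{\rho^2-z^2}{\rho^2-z_0^2}\Big)^n\frac{\Delta(z)}{z-z_0}\,dz .
\end{equation}
On the circle, $|\rho^2-z^2|=2\rho|\Im z|$. Suppose that a random $\Delta$ is analytic on an event $\Omega$, and that $\E|\Delta(z)|\le C|\Im z|^{-n}$ on the circle. Then $\E[1_\Omega\sup_{|z|\le\rho/2}|\Delta|]\le C'$. If also $\Delta(z)\to0$ in $L^1$ at each non-real point of the circle, then $1_\Omega\Delta(0)\to0$ in $L^1$ by dominated convergence.

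\section{The Second-Order Expansion}\label{a:exp}
\subsection{Cycles and Paths}
Let $\E_i$ average over sample $i$, and write $v(i)=v(x_i,\epsilon_i)$.

\begin{lemma}\label{l:vertex}
Let $v$ be a function of one sample, bounded in every $L^q$, and let $\psi_1,\dots,\psi_n$ be fixed polynomials. Then, in every $L^q$ with $q<\infty$,
\[
\E_0\Big[v(0)\prod_{i=1}^n\psi_i(H_{0i})\Big]-\E v\prod_{i=1}^n\E\psi_i(H_{0i})\to0 .
\]
\end{lemma}
\begin{proof}
By linearity take $v$ real and $\psi_i(t)=t^{n_i}$. By (P1) the difference has mean zero. The first term has second moment $\E[v(0)v(0')\prod_i\E_i(H_{0i}^{n_i}H_{0'i}^{n_i})]$, where $0'$ is another independent sample. By (P4) this is the square of the mean plus $o(1)$. All variables are bounded in every $L^q$ by (P2), so convergence in $L^2$ implies the claim.
\end{proof}

Applying the lemma to one sample at a time shows that, in any fixed moment, the $H_{ij}$ may be treated as independent of each other and of all functions of single samples.

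For a function $F$ of $j$ samples, put $F^\circ=\prod_{i\le j}(1-\E_i)F$ and
\[
U_j[F]=m^{-j/2}\sum_{i_1,\dots,i_j\ \rm distinct}F^\circ(i_1,\dots,i_j).
\]
In a product of such sums, a term has mean zero unless each index occurs at least twice. Hence $\|U_j[F]\|_{L^q}\le C_{j,q}\|F\|_{L^q}$ for even $q$, and only terms in which each index occurs exactly twice contribute to limiting moments. Define
\[
C_j=U_j[H_{12}H_{23}\cdots H_{j1}]\quad(j\ge2),\qquad
W_j(v,v')=U_j[v(1)H_{12}\cdots H_{j-1,j}v'(j)]\quad(j\ge1).
\]

\begin{lemma}\label{l:gauss}
The $C_j$ converge in joint moments to independent centered normals, with variance $4+2\kappa$ for $j=2$ and $2j$ for $j\ge3$. For real labels $v_j,v_j'$ of bounded norm, the joint moments of the $W_j(v_j,v'_j)$ differ by $o(1)$ from those of independent centered normals. The variances are $\Var(v_1v_1')$ for $j=1$ and $\E v_j^2\,\E v_j'^2+(\E v_jv'_j)^2$ for $j\ge2$.
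\end{lemma}
\begin{proof}
By Lemma~\ref{l:vertex}, $F^\circ-F\to0$ for cycles with $j\ge3$ and paths with $j\ge2$. For $C_2$ we have $F^\circ=H_{12}^2-1$. Consider a term of a joint moment in which each index lies in exactly two cycles, or in exactly two paths. It vanishes in the limit unless each edge is shared. The two ends of an edge then have the same partner, so the partner is constant along each cycle or path. Thus the cycles or paths coincide in pairs, which is Wick's rule.

A cycle with $j\ge3$ can be matched in $2j$ ways. A two-cycle can be matched in two ways, each of weight $\E H^4-1$. A path with $j\ge2$ can be matched in two ways.
\end{proof}

Choose $J_d\to\infty$ so slowly that $\E C_j^2\le Cj$ and $\|W_j(v,v')\|_{L^2}\le C\|v\|_{L^2}\|v'\|_{L^2}$ for all $j\le J_d$ and all labels. From now on set $C_j=W_j=0$ for $j>J_d$.

\subsection{The Expansion}
Put $w=\sqrt{\alpha_r}\,\ell_r$. For fixed $\eta$ we have $\sum_{k\ne r}\alpha_k|\ell_k|^2\to0$, because $\alpha_k\to0$ for $k<r$ and $\sup_{k>r}|a_k|\to0$. By Lemma~\ref{l:fix}, $|w|$ stays bounded away from $1$. Define
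\begin{align*}
\Delta_\cL&=\cL-\cL_0-\Big(\tfrac12\log(1-w^2)+w^2-\tfrac\kappa4w^4\Big)+\sum_{j\ge2}\frac{(-w)^j}jC_j,\\
\Delta_\cQ&=\sqrt m(\cQ-\cQ_0)-g\sum_{n\ge0}(-w)^nW_{n+1}(u,u).
\end{align*}
Both are bounded in $L^2$ by Lemma~\ref{l:bound}.

\begin{proposition}\label{p:exp}
For fixed $\eta$ and any sequence of $\eta$-admissible data, $\Delta_\cL\to0$ and $\Delta_\cQ\to0$ in $L^1$.
\end{proposition}
\begin{proof}
First take parameters $(1,\beta a)$ with $a_k\ge0$. Steps 1--3 show that each Taylor coefficient of $\Delta_\cL$ and $\Delta_\cQ$ at $\beta=0$ tends to zero in $L^2$. Identities between series in these steps are read coefficientwise.

\paragraph{Step 1: Reducing walks.} Let $A_n=\sum_k\alpha_ka_k^nP_k$. Then $A_n(x,x)$ is a bounded constant, and
\begin{equation}\label{e:An}
m\,\E_2[A_n(x_1,x_2)A_{n'}(x_2,x_3)]=A_{n+n'}(x_1,x_3),\qquad
\sqrt m\,A_n-\sqrt{\alpha_r}\,a_r^nH\to0\ \text{ in }L^q .
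\end{equation}
For the second statement use $\|P_k\|_{L^q}\le C_{k,q}N_k^{-1/2}$ for $k\le qr$, and $\|P_k\|_{L^q}\le N_k^{-1/q}$ for larger $k$.

Expand
\[
\cL=-\sum_{n\ge1}\frac{(-\beta)^n}n\Tr A(X)^n,\qquad
\sqrt m\,\cQ=m^{-1/2}\sum_{n\ge0}(-\beta)^ny^\top A(X)^ny
\]
into closed and open walks, and group the walks by which indices coincide. Each group is a connected multigraph on a vertex set $V$. Count the two factors $y$ of an open walk as half-edges, so that all degrees are even. If $F$ is the product of the factors along the walk, Hoeffding's decomposition writes the sum over the group as
\[
\sum_{S\subseteq V}(1+O(1/m))\,m^{|V\setminus S|+|S|/2}\,U_{|S|}[\E_{V\setminus S}F].
\]
Call the vertices of $S$ marked. For closed walks, the terms with $|S|=1$ vanish by (P1). Those with $S=\emptyset$ make up $\E\cL$, which we leave to Step 3.

Now repeat two operations for as long as possible. Remove a loop, which is a constant factor. Integrate out an unmarked vertex of degree two, together with its factor $m$. The second operation merges two edges by \eqref{e:An}, or turns a half-edge and an edge into a half-edge carrying another label, or ends an open walk with $S=\emptyset$ in a constant.

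Suppose that an unmarked vertex remains. Marked vertices now have degree at least two, and unmarked ones at least four. Each edge has size $m^{-1/2}$. For both kinds of walk, the term is therefore bounded in every $L^q$ by a constant times
\[
m^{-\frac14\sum_{i\ \rm marked}(\deg i-2)-\frac14\sum_{i\ \rm unmarked}(\deg i-4)} .
\]
So it tends to zero unless the degrees are exactly two and four. We show that it tends to zero in that case too.

If $S\ne\emptyset$, some marked vertex $i$ has an unmarked neighbor. Integrate out that neighbor using Lemma~\ref{l:vertex}. If the two are joined by a single edge, the result is $o(1)$. If they are joined by a double edge, the result is independent of sample $i$ up to $o(1)$, and $1-\E_i$ removes it.

If $S=\emptyset$, the walk is open and all degrees are four. Labels and edges are centered. So a nonzero limit requires that both half-edges lie at one vertex and that no edge is single. A triple edge would leave a single edge at its ends, so all multiplicities are even. Halving them gives a graph with exactly one vertex of odd degree, which is impossible.

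\paragraph{Step 2: Summing the remaining walks.} We are left with walks that reduce to a cycle or a path on $S$. Reversing the two operations describes them uniquely as follows. There is a self-avoiding cycle or path through all of $S$, and a \emph{bouquet} is inserted at each of its vertices. A bouquet at $i$ is a possibly empty sequence of self-avoiding excursions from $i$ to $i$. Each excursion passes through zero or more new unmarked vertices, and each of these carries its own bouquet.

By \eqref{e:An}, the total weight $\tilde g$ of a bouquet satisfies
\[
1/\tilde g=1-\sum_{n\ge1}(-\beta)^n\tilde g^{\,n-1}A_n(x,x).
\]
This is \eqref{e:fix}, so $\tilde g=g$. The stretch between two consecutive marked vertices, including the bouquet at the first, has weight
\[
\sum_{n\ge1}(-\beta g)^nA_n=m^{-1/2}(-wH+o(1)).
\]
An end stretch of an open walk has weight $y+\sum_{n\ge1}\sum_k(-\beta ga_k)^nf_k=u$. Open walks with $S=\emptyset$ contribute $\sqrt m\,\cQ_0+O(m^{-1/2})$. Those with $|S|=n+1$ contribute $g(-w)^nW_{n+1}(u,u)+o(1)$. This proves the claim for $\Delta_\cQ$.

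For closed walks, the factor $1/n$ cancels the choice of starting point, and each oriented cycle on $j$ marked indices corresponds to $j$ ordered tuples. Hence, in every $L^q$,
\begin{equation}\label{e:fluct}
\cL-\E\cL=-\sum_{j\ge2}\frac{(-w)^j}jC_j+o(1).
\end{equation}

\paragraph{Step 3: The mean.} By Fredholm's formula, a principal $n\times n$ minor of $A(X)$ has mean $n!\,m^{-n}$ times the coefficient of $\zeta^n$ in $\prod_k(1+a_k\zeta)^{N_k}$. Summing over the minors gives
\[
\E\det(I+\beta A(X))=\frac{m!}{m^m}\,\frac1{2\pi i}\oint e^{m\Phi(\zeta)}\frac{d\zeta}\zeta,\qquad
\Phi(\zeta)=\zeta-\log\zeta+\sum_k\alpha_k\log(1+\beta a_k\zeta).
\]
For small complex $\beta$ we have $g=1+O(\beta)$, $\Phi'(g)=0$, $m(\Phi(g)-1)=\cL_0$ and $g^2\Phi''(g)=1-w^2+o(1)$. For $|\theta|\le\pi$,
\[
\Phi(ge^{i\theta})-\Phi(g)=e^{i\theta}-1-i\theta+O(|\beta|\theta^2),
\]
which has real part at most $-c\theta^2$. Laplace's method and Stirling's formula give $\E e^{\cL-\cL_0}=(1-w^2)^{-1/2}+o(1)$. This holds uniformly on a disc, and hence coefficientwise.

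On the other hand, \eqref{e:fluct} and Lemma~\ref{l:gauss} give
\[
\log\E e^{\cL-\E\cL}=\sum_{j\ge2}\frac{w^{2j}}j+\frac\kappa4w^4+o(1).
\]
Subtracting the logarithms yields $\E\cL-\cL_0=\frac12\log(1-w^2)+w^2-\frac\kappa4w^4+o(1)$. This proves the claim for $\Delta_\cL$.

\paragraph{Step 4: Continuation.} Let $\Delta$ be either remainder, and let $\Omega_L=\{\|A(X)\|\le L\}$. By (P3) and \eqref{e:norm}, $\limsup_d\mathbb P(\Omega_L^c)\to0$ as $L\to\infty$. On $\Omega_L$, $\Delta$ is analytic on a disc $|\beta|\le\rho_L$, on which we may assume $|w|\leq1/2$. The parameters are admissible for $\beta\notin(-\infty,0]$, with $\eta\geq c|\Im\beta|$ on the boundary of the disc.

By \eqref{e:circle} and Lemma~\ref{l:bound}, the $n$th Taylor coefficient of $1_{\Omega_L}\Delta$ has $L^1$ norm at most $C_L(2/\rho_L)^n$. Each coefficient tends to zero, so $1_{\Omega_L}\Delta\to0$ in $L^1$ for $|\beta|\le\rho_L/4$. Vitali's theorem extends this to the slit plane, and in particular to $\beta=1$. (It applies to $L^1$-valued functions by pairing with any sequence in the unit ball of $L^\infty$.) The $L^2$ bound lets us send $L\to\infty$. After scaling, this proves the proposition for $\lambda>0$ and $a_k\ge0$.

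For general data with $\omega=1$, consider the parameters $|\lambda|e^{\zeta\arg\lambda}$ and $|a_k|e^{\zeta\arg a_k}$. They are uniformly admissible for $\zeta$ near the segment $[0,i]$. They are nonnegative for real $\zeta$, and equal the given parameters at $\zeta=i$. A second use of Vitali's theorem finishes the proof.
\end{proof}

By Cauchy's formula and dominated convergence, Proposition~\ref{p:exp} may be differentiated along analytic families of admissible data.

\section{Proofs of Theorems \ref{t:clt} and \ref{t:avg}--\ref{t:cnn}}\label{a:main}
We work under (P1)--(P4), so Theorem~\ref{t:cnn} and the statement on the Gaussian model are included.

\subsection{The Spectrum}
For $A=P_r$, \eqref{e:fix} becomes $w+w^{-1}=\sqrt{\alpha_r}(\lambda+1+\alpha_r^{-1})$ with $|w|<1$. So $\lambda+1+\alpha_r^{-1}+2\alpha_r^{-1/2}\cos\theta$ is a constant multiple of $(1+we^{i\theta})(1+we^{-i\theta})$. The function $\log(\lambda+t)$ therefore has Chebyshev coefficients $\varphi_j=-(-w)^j/j$, in the limit $\alpha_r\to\alpha$. Proposition~\ref{p:exp} reads
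\[
\cL-\cL_0=-\varphi_2+\sum_{j\ge2}\varphi_{2j}+\kappa\varphi_4+\sum_{j\ge2}\varphi_jC_j+o(1).
\]
Differentiating in $\lambda$ gives the same expansion for the statistic of $\varphi(t)=(t-z)^{-1}$. By Lemmas~\ref{l:fix} and~\ref{l:bound}, both sides have $L^1$ norm at most $C|\Im z|^{-C}$. We may thus integrate against $\psi$ in \eqref{e:hs}, and the expansion holds for all $\varphi\in C_c^\infty$. Lemma~\ref{l:gauss} gives Theorem~\ref{t:clt}.\qed

\subsection{The Test Error}
The parameters of $K$ need not be uniformly admissible, since $h_k/\alpha_k\to\infty$ for $k<r$ and $\lambda$ may be zero. We surround them by a circle of admissible parameters. Put $t_k(\delta)=\alpha_k/(h_k+\delta F_k^2)$ and $t_k=t_k(0)$, omitting the degrees with $h_k=0$. For small complex $z,s,\delta$, write $\zeta=z+s$ and take the ridge, coefficients and label
\begin{equation}\label{e:family}
\lambda+\delta\sigma^2-z,\qquad a_k=\frac1{t_k(\delta)+\zeta},\qquad y=\epsilon+\sum_k\frac{t_k}{t_k+\zeta}f_k .
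\end{equation}
For $\cQ$ we always set $\delta=0$.

\paragraph{The errors as derivatives.} Let $M=\sum_kh_k^2P_k(X)/N_k$. At $z=s=\delta=0$ we have $\partial_sA(X)=-mM$ and
\begin{align*}
\Err&=\sum_kF_k^2-2\sum_k\frac{h_k}{N_k}f_k(X)^\top Gy+y^\top GMGy,\\
\overline{\Err}&=\sum_kF_k^2-2\sum_k\frac{h_kF_k^2}{N_k}\Tr GP_k(X)+\Tr GMG\Big(\sigma^2+\sum_kF_k^2P_k(X)\Big).
\end{align*}
These equal $\sum_kF_k^2+\partial_s\cQ$ and $\sum_kF_k^2+\partial_\delta\partial_s\cL/m$, respectively.

On the deterministic side, \eqref{e:fix} gives at the same point
\[
\partial_sg=\frac{\Gamma_d}{1-\Gamma_d},\qquad\partial_\delta\frac1g=\cR+\sigma^2 .
\]
Moreover,
\begin{gather}
\frac1m\partial_s\cL_0\Big|_{z=s=0}=\frac1g-\lambda-\delta\sigma^2-\sum_k(h_k+\delta F_k^2),\nonumber\\
\cQ_0+\sum_k\frac{t_k\zeta}{t_k+\zeta}F_k^2=\sigma^2g+\sum_k\frac{t_k(\zeta+g)}{t_k+\zeta+g}F_k^2 .\label{e:Q0}
\end{gather}
Differentiating these two identities, we find that at the origin
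\begin{equation}\label{e:der}
m(\overline{\Err}-\cR)=\partial_\delta\partial_s(\cL-\cL_0),\qquad \Err-\cR=\partial_s(\cQ-\cQ_0).
\end{equation}

\paragraph{Analyticity near the origin.} Put $Z=Y_{<r}(X)/\sqrt m$, $T=\diag(t_k(\delta))_{k<r}$ and
\[
B=\lambda+\delta\sigma^2-z+\sum_{k\ge r}\alpha_ka_kP_k(X).
\]
Let $\Omega_L$ be the event on which $Z^\top Z\succeq I/2$, $P_{r+1}(X)\succeq I/2$ and $\|\sum_{k\ge r}h_kP_k(X)\|\le L$. By (P3) and \eqref{e:norm}, $\limsup_d\mathbb P(\Omega_L^c)\to0$ as $L\to\infty$.

On $\Omega_L$, and on a small polydisc in $(z,s,\delta)$ that does not depend on $d$, we have $\Re B\succeq h_{r+1}I/8$ and $\|B\|\le C_L$. Hence $\Re B^{-1}\succeq c_LI$. After shrinking the polydisc, $\Sigma=T+\zeta+Z^\top B^{-1}Z$ has positive definite real part. Now
\[
\cL=\log\det B+\log\det\Sigma-\sum_{k<r}N_k\log(t_k(\delta)+\zeta).
\]
Only the last sum is singular, and the same sum appears in $\cL_0$.

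Similarly, completing the square shows that $\cQ+\sum_{k<r}t_k\zeta F_k^2/(t_k+\zeta)$ is the stationary value of
\[
\theta\mapsto(\tilde y-Z\theta)^\top B^{-1}(\tilde y-Z\theta)+\theta^\top T\theta+\zeta(\theta-\theta_*)^\top(\theta-\theta_*).
\]
Here $\theta_*$ is the coefficient vector of $\sum_{k<r}f_k$, and $\sqrt m\,\tilde y$ is the label vector in \eqref{e:family} with the multipliers for $k<r$ replaced by one. The Hessian is $2\Sigma$, so this value is analytic. By \eqref{e:Q0}, the singular terms cancel in $\cQ-\cQ_0$.

As $d\to\infty$, the equation for $g$ converges locally uniformly to
\begin{equation}\label{e:lim}
\frac1g=\gamma+\delta\nu-z+\frac\alpha{\alpha/(h_r+\delta F_r^2)+\zeta+g}.
\end{equation}
Its positive root at the origin is simple, because $\Gamma<1$. So on a fixed polydisc there is an analytic solution $g$ which converges as $d\to\infty$, and $|w|$ stays bounded away from $1$. With this solution, $\Delta_\cL$ and $\Delta_\cQ$ are analytic on a fixed polydisc on the event $\Omega_L$.

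\paragraph{The circle.} Fix a small $\rho$, and let $|z|=\rho$, $\Im z>0$ and $s=\delta=0$. The ridge and all the $a_k$ in \eqref{e:family} have arguments in $[-\pi+c\Im z,0]$. So the data are admissible with $\eta=c'(\Im z)^C$ and $\arg\omega=\pi/2-c\Im z/2$. They remain so, with a smaller $c'$, when $|s|$ and $|\delta|$ are at most a small multiple of a fixed power of $\Im z$.

The analytic solution $g$ is real for real $z$, and $\partial_zg=(g^2+\Gamma_d)/(1-\Gamma_d)>0$ at the origin. Thus $\arg g\in(0,\pi/4)$ on the upper half-circle, and $g$ is the solution selected by Lemma~\ref{l:fix}. The lower half-circle is symmetric.

By Lemma~\ref{l:bound}, Proposition~\ref{p:exp} and Cauchy's formula, $\partial_\delta\partial_s\Delta_\cL$ and $\partial_s\Delta_\cQ$ have $L^1$ norm at most $C|\Im z|^{-C}$ on the circle, and tend to zero at its non-real points. Apply \eqref{e:circle} and let $L\to\infty$. Both derivatives tend to zero in probability at the origin.

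\paragraph{Computing the derivatives.} It remains to differentiate the explicit terms, which we may do using \eqref{e:lim}. At the origin, $\gamma g=1-\alpha\ell$, $w^2=\Gamma$, and
\[
\partial_sg=\frac\Gamma{1-\Gamma},\qquad
\partial_s\log w=\frac{\Gamma-\ell}{g(1-\Gamma)}=-\frac{\gamma\ell}{1-\Gamma},\qquad
g\,\partial_su=-\frac{\ell(1-\ell)}{1-\Gamma}f_r .
\]
The parameter $\delta$ moves $\gamma$ at rate $\nu$ and $h_r$ at rate $F_r^2$. From \eqref{e:ell}, $d\log\ell/d\log\xi=(1-\ell)(1-\alpha\ell)/(1-\Gamma)$. Therefore
\[
\frac{\gamma\ell}{1-\Gamma}\,\partial_\delta\log w=b,\qquad
\partial_\delta\frac{\gamma\ell}{1-\Gamma}=\frac{\nu\ell+(1+\Gamma)b}{1-\Gamma},\qquad
\partial_\delta\partial_sw^j=-jc_jw^j .
\]
Substituting into \eqref{e:der} gives, with errors that vanish in probability,
\begin{align*}
m(\overline{\Err}-\cR)&=-c_2\Gamma+\sum_{j\ge2}c_{2j}\Gamma^j+\kappa c_4\Gamma^2+\sum_{j\ge2}c_j(-\sqrt\Gamma)^jC_j+o(1),\\
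\sqrt m(\Err-\cR)&=\frac1{1-\Gamma}\sum_{n\ge0}(-\sqrt\Gamma)^nW_{n+1}(u,v_n)+o(1).
\end{align*}
The tails of both series are uniformly small in $L^2$. Lemma~\ref{l:gauss} now gives Theorems~\ref{t:avg} and~\ref{t:fixed}.\qed

\section{Proof of Theorem \ref{t:grow}}\label{a:grow}
Write $N=N_r$, $P=P_r$, $\phi=Y_r/\sqrt N$ and $\Lambda=N^2\E P^4$. Constants depend only on $\alpha$ and $\lambda$. Let $\sT$ be the integral operator with kernel $NP^2$, so that $\Tr\sT^2=\Lambda$. If $\mathsf J$ maps a matrix $V$ to the function $\phi^\top V\phi$, then $\sT=N\mathsf J\mathsf J^*$.

\begin{lemma}\label{l:T}
As $r\to\infty$, uniformly in $d\ge3$,
\[
\Lambda\to\infty,\qquad\Tr\sT^4\le\Tr\sT^3=o(\Lambda),\qquad\sup_{|v|\le1}N\,\E(v^\top\phi)^4\to0 .
\]
\end{lemma}
\begin{proof}
The nonzero eigenvalues of $\sT$ are $\tau_j=N\E[P_r^2P_{2j}]$, on the harmonics of degree $2j$ for $0\le j\le r$. Dougall's linearization formula \cite[Section 6.8]{AAR} gives $\tau_0=1$ and
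\[
\frac{\tau_{j+1}}{\tau_j}=\frac{(r+j+d-2)(r-j)}{(r+j+d/2)(r-j+d/2-2)}\cdot\frac{2j+1}{2j+2}\cdot\frac{2j+d-2}{2j+d-1}.
\]
Put $\pi_j=4^{-j}\binom{2j}j$, which decreases to zero. For $d\ge4$ the first fraction is at most one, so $\tau_j\le\pi_j$. For $d=3$ it is at most $(r-j)/(r-j-1/2)$, so $\tau_j\le\pi_j^2\pi_{r-j}/\pi_r\le\pi_j$.

We claim that each fixed term of $\Lambda=\sum_jN_{2j}\tau_j^2$ is $o(\Lambda)$. Pass to a subsequence on which $d$ diverges or is constant. If $d\to\infty$, the next term is larger by a factor of order at least $\min(d,r)^2$. If $d$ is constant, each term is bounded, and $\lim_r\tau_j\ge\pi_j^2\ge1/(4j)$ for $j\geq1$. Since $N_{2j}\ge4j$, the sum diverges. This proves the claim. The case $j=0$ gives $\Lambda\to\infty$, and the claim together with $\tau_j\le\pi_j$ gives $\Tr\sT^3=o(\Lambda)$.

For $|v|\le1$, the function $(v^\top Y_r)^2=N\mathsf J(vv^\top)$ has $L^1$ norm at most one. So its component of degree $2j$ has squared norm at most $N_{2j}$, which is $o(N)$ for fixed $j$. Its part of degree above $2j$ has squared norm at most $N\pi_j$. Divide by $N$ and let $j\to\infty$.
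\end{proof}

Let $R=(I+\lambda^{-1}\sum_i\phi_i\phi_i^\top)^{-1}$, where the sum omits at most three samples, and put $S(x,x')=\phi(x)^\top R\phi(x')$. Since $0\preceq R\preceq I$, the operator with kernel $NS^2$ satisfies
\begin{equation}\label{e:dom}
0\preceq N\mathsf J(R\otimes R)\mathsf J^*\preceq\sT .
\end{equation}
Consider the Hoeffding decomposition of $\cL=\log\det(\lambda+P(X))$. Its first-order terms vanish by symmetry.

\paragraph{Orders three and higher.} Their total variance is at most $m^3\E[((1-\E_1)(1-\E_2)(1-\E_3)\cL)^2]$. Omit samples $1,2,3$ from $R$. Put $S_{ij}=S(x_i,x_j)$ and $\varrho_{ij}=S_{ij}/\sqrt{(\lambda+S_{ii})(\lambda+S_{jj})}$. By the Schur complement formula, up to terms that miss one of these three samples, $\cL$ equals
\[
\log\frac{1-\varrho_{12}^2-\varrho_{13}^2-\varrho_{23}^2+2\varrho_{12}\varrho_{13}\varrho_{23}}{(1-\varrho_{12}^2)(1-\varrho_{13}^2)(1-\varrho_{23}^2)} .
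\]
Numerator and denominator are bounded below. So this is at most a constant times $|S_{12}S_{13}S_{23}|+S_{12}^2S_{13}^2+S_{12}^2S_{23}^2+S_{13}^2S_{23}^2$ in absolute value. By \eqref{e:dom} and Lemma~\ref{l:T}, the total variance is at most
\[
C\Tr\sT^3+C\Lambda\sup_{|v|\le1}N\E(v^\top\phi)^4=o(\Lambda).
\]

\paragraph{Order two.} Omit samples $1,2$ from $R$. Up to a constant, the kernel of the second-order term is $\E_R\log(1-\varrho_{12}^2)$. Let $V(x,x')=\Var_RS(x,x')$. By \eqref{e:sm} and Efron--Stein,
\[
V(x,x')\le Cm\,\E\big[S^{(3)}(x,x_3)^2S^{(3)}(x_3,x')^2\big].
\]
So Lemma~\ref{l:T} gives $\sup_xV(x,x)\to0$. Jensen's inequality and \eqref{e:dom} give $m^2\E V(x_1,x_2)^2\le C\Tr\sT^4=o(\Lambda)$.

The harmonics of degree $r$ are irreducible under rotations, so $\E R=\bar qI$ for a scalar $\bar q$. The trace of \eqref{e:id} gives $\alpha(1-\bar q)=\bar q/(\lambda+\bar q)+o(1)$. Hence $\bar q\to1-\ell$ and $\bar q/(\lambda+\bar q)\to\alpha\ell$. With $\psi=\log(1-\alpha^2\ell^2P^2)$, we obtain
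\[
|\E_R\log(1-\varrho_{12}^2)-\psi|\le C\big(V+\sqrt V\,|P|\big)+o(1)P^2 .
\]
The right side has second moment $o(\Lambda/m^2)$. Therefore, with $\bar\psi_{ij}=\psi(x_i,x_j)-\E\psi$,
\[
\E\Big(\cL-\E\cL-\sum_{i<j}\bar\psi_{ij}\Big)^2=o(\Lambda).
\]
Since $|\psi|\asymp P^2$ and $\E P^2=1/N$, the sum has variance $(1+o(1))\frac{m^2}2\E\psi^2\asymp\Lambda$.

\paragraph{Normality.} The sum is a degenerate $U$-statistic of order two in independent, identically distributed samples. By de Jong's theorem \cite{dJ}, it is asymptotically normal if its standardized fourth moment tends to $3$. Expanding that moment and using Cauchy--Schwarz bounds the fourth cumulant by a constant times
\[
m^2\E\bar\psi_{12}^4+m^3\E\bar\psi_{12}^2\bar\psi_{13}^2+m^4\E|\bar\psi_{12}\bar\psi_{23}\bar\psi_{34}\bar\psi_{41}|
\le C\big(\Lambda+\Lambda^2/m+\Tr\sT^4\big)=o(\Lambda^2).
\]
This proves Theorem~\ref{t:grow}.\qed

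\end{document}
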